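# A single variance inequality controls the specific heat of flat population models

Claude

*Autonomous unpublished manuscript*

## Abstract

A specific heat that grows with population size and peaks near unit temperature is often read as a sign that a neural population is critical. Nonnenmacher et al. argued that, with two exceptions, both effects appear whenever neurons are subsampled from an infinite 'flat' population. Their derivation rests on a chain of large-population approximations. How little is needed for a complete proof?

Here we obtain both effects from one consequence of Jensen's inequality. Unless the shared firing probability is confined to a set $\{r,1-r\}$, the specific heat grows linearly at unit temperature, is sublinear at every other temperature, and has a peak that converges to unit temperature. If the firing probability has at least power-law mass near $1/2$ and near $0$ or $1$, the specific heat tends to zero at every other temperature. Two separate arguments settle what happens without such a condition: at a fixed non-unit temperature the specific heat never tends to infinity, but it can be unbounded along a subsequence, even for a continuous density.

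## 1 Introduction

Models fitted to retinal recordings have a specific heat that increases with the number of neurons, with a maximum that approaches the temperature of the data [1, 2]. This has been taken as evidence that the retina operates near a critical point.

Can shared input alone produce these observations? Macke et al. [3] found a linearly diverging specific heat in homogeneous populations with common input. Schwab et al. [4] and Aitchison et al. [5] connected latent variables to a broad distribution of log-probabilities, and hence to Zipf's law. The main theorem of Nonnenmacher et al. [6] concerns subsamples of an infinite flat population, in which neurons are interchangeable. It states that the specific heat diverges linearly at temperature $T=1$ apart from two special cases, that it does not diverge at $T\neq1$ if the spike-count density is continuous, and that its peak therefore moves to $T=1$.

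The derivations in [3, 6] approximate count probabilities by a density, apply Stirling's formula, replace sums by integrals and keep the leading terms. The shorter argument in [5] treats $T=1$ only, and neglects the difference between conditional and marginal log-probabilities. None of them controls the resulting error in the variance, and we know of no earlier complete proof.

We give a proof that uses Jensen's inequality, the location of the binomial mode and the law of large numbers. It needs no density, and it never determines the limiting spike-count distribution at $T\ne1$. The whole proof is in Suppl. Inf. S1. Sections S2 and S3 contain complements.

## 2 Results

### 2.1 Specific heat diverges linearly only at unit temperature

In a subsampled flat model, a firing probability $R$ is drawn from a distribution $F$ on $[0,1]$, and $n$ neurons then spike independently with probability $R$. Write $P(\mathbf x)$ for the probability of a spike pattern, $K$ for the spike count, and $P_T\propto P^{1/T}$ for the model at temperature $T>0$ (see Methods). The specific heat is

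$$c_n(T)=\frac1n\operatorname{Var}\,[\log P_T(\mathbf X)],\qquad \mathbf X\sim P_T. \tag{1}$$

Let $\eta(r)=-r\log r-(1-r)\log(1-r)$, and let $T_n$ be any temperature at which $c_n$ is maximal.

**Theorem 1.** *Let $F$ be any probability distribution on $[0,1]$.*

**(a)** *At unit temperature,*

$$\frac{c_n(1)}{n}\longrightarrow \tilde c:=\operatorname{Var}[\eta(R)]. \tag{2}$$

*The rate $\tilde c$ is positive unless $F$ is concentrated on $\{r,1-r\}$ for some $r$. In that case $c_n(1)$ is bounded.*

**(b)** *For every $\varepsilon>0$, we have $c_n(T)/n\to0$ uniformly over all $T>0$ with $|T-1|\ge\varepsilon$. If $\tilde c>0$, then $T_n\to1$.*

**(c)** *Let $m(u)$ be the smaller of the masses that $F$ places within distance $u$ of $1/2$ and within distance $u$ of a fixed endpoint, $0$ or $1$. Let $C$ be a constant.*

- *If $m(u)\ge e^{-C/u}$ for all small $u$, then $c_n(T)$ is bounded for each $T\neq1$.*
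- *If $m(u)\ge u^C$ for all small $u$, then $c_n(T)=O(\log^2 n/n)$ for each $T\ne1$, and $T_n-1=O(\log n/n)$.*

The exceptions in (a) are those of [6]: one delta peak, or two placed symmetrically. The power-law condition in (c) holds for every continuous density that is positive at $1/2$ and at an endpoint, and for every beta-binomial model.

### 2.2 Two exponential moments are enough to control the specific heat

Why can the approximations be avoided? Squares of log-probabilities are awkward to sum, whereas their exponentials are easy. The following inequality passes from one to the other. For any random variable $Y$ with finitely many values, the standard deviation satisfies

$$\operatorname{sd}[Y]\le\log2+\tfrac12\log\left(\mathrm E[e^{Y}]\,\mathrm E[e^{-Y}]\right). \tag{3}$$

At $T=1$ we take $Y=\log P(\mathbf X)+n\eta(K/n)$. Both expectations are at most $n+1$, so the log-probability fluctuates like $-n\eta(K/n)$, up to a logarithm. This gives (a).

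At $T\neq1$ we take a multiple of $\log P(\mathbf X)$. The right side of (3) then becomes a second difference of the log-partition function. On either side of $T=1$, this function agrees to leading order with that of a single independent population, whose second differences are small. This gives (b) and (c).

### 2.3 Continuity alone does not keep the specific heat bounded

In what sense does the specific heat fail to diverge at $T\neq1$? The calculation in [6] argues that the coefficient of $n$ vanishes, which (b) proves for every $F$. It locates the spike fraction at $1/2$ or at the endpoints, and so presupposes mass there, as in (c). Two further readings of the claim in [6] are possible for an arbitrary continuous density: that $c_n(T)$ does not tend to infinity, or that it stays bounded. The first is true and the second is false.

**Proposition 2.**

**(i)** *For every $F$ and every $T\neq1$, we have $\sum_{n\le N}c_n(T)/n=O(\log N)$. In particular, $c_n(T)$ does not tend to infinity.*

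**(ii)** *There is an $F$ with a continuous density on $[0,1]$ for which $\limsup_n c_n(1/2)=\infty$.*

The mass condition in (c) therefore cannot be replaced by continuity. The proof (Suppl. Inf. S2) needs additional arguments and plays no part in Theorem 1.

### 2.4 The known divergence rates follow from short calculations

The two expressions for $\tilde c$ in [6] can also be derived briefly from (2) (Suppl. Inf. S3). For $R\sim\mathrm{Beta}(\alpha_1,\alpha_2)$ and $\alpha=\alpha_1+\alpha_2$,

$$\tilde c=\frac{\sum_{i=1}^2\alpha_i(\alpha_i+1)\psi_1(\alpha_i+1)}{\alpha(\alpha+1)}+\frac{\alpha_1\alpha_2\big(\psi_0(\alpha_1+1)-\psi_0(\alpha_2+1)\big)^2}{\alpha^2(\alpha+1)}-\psi_1(\alpha+1), \tag{4}$$

where $\psi_0$ and $\psi_1$ are the digamma and trigamma functions. For weak correlations, fix the mean $\mu=\mathrm E[R]\in(0,1)$ and let the pairwise correlation $\rho$ tend to zero, with $\mathrm E[(R-\mu)^4]=o(\rho)$. Then

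$$\tilde c=\rho\,\mu(1-\mu)\log^2\frac{1-\mu}{\mu}+o(\rho). \tag{5}$$

## 3 Materials and Methods

**Model definition:** For a pattern $\mathbf x\in\{0,1\}^n$ with $k$ spikes, we set

$$q_r(\mathbf x)=r^k(1-r)^{n-k},\qquad P(\mathbf x)=\int q_r(\mathbf x)\,dF(r),$$

with $0^0=1$ and $0\log0=0$. By de Finetti's theorem, these are exactly the distributions of $n$ neurons taken from an infinite exchangeable binary population. When $F$ has a density, it is the function $f(r)$ of [6]. More generally, we call a distribution on $\{0,1\}^n$ flat if it depends only on the spike count.

**Temperature:** We write $\beta=1/T$ and

$$Z(\beta)=\sum_{\mathbf x}P(\mathbf x)^\beta,\qquad P_T(\mathbf x)=\frac{P(\mathbf x)^\beta}{Z(\beta)}.$$

Patterns of probability zero are omitted from expectations. For independent neurons the partition function is

$$\sum_{\mathbf x}q_r(\mathbf x)^\beta=g_\beta(r)^n,\qquad g_\beta(r)=r^\beta+(1-r)^\beta.$$

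**Conventions:** Logarithms are natural. Constants written $C$ or $O(\cdot)$ may depend on $F$ and on a fixed $T$, but not on $n$.

## 4 Discussion

The formula for $\tilde c$ and the special role of $T=1$ are due to [3, 6], as is the idea of separating the spike count from the arrangement of the spikes. Aitchison et al. [5] reached the same leading term at $T=1$ through the law of total variance.

Our tools also have precedents. The counting bounds belong to the method of types [7], and the variance of a log-probability on $d$ outcomes is known to be $O(\log^2d)$ [8]. Our bounds on $Z$ compare the Rényi entropy of a mixture with those of its components, as in [9, 10]. Inequality (3) is elementary, and we claim no novelty for it. We use it as a finite-size form of the principle that a differentiable free energy forces concentration [11]; see [12] for a related treatment of log-concave densities. Section S2.1 adapts Chatterjee's comparison of the magnetisation with a conditional mean [13]. Variances of the entropy under beta and Dirichlet priors were computed by Wolpert and Wolf [14].

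The simplification comes from applying (3) before taking any limit. Estimates that are accurate only up to polynomial or subexponential factors then suffice. They also give the uniformity in $T$ needed to locate the peak, which does not follow from statements at fixed temperatures alone. All of our results concern flat models, and we make no claim about the K-pairwise models studied numerically in [6].

---

# Supporting Information

## S1 Specific heat in flat models: proof of Theorem 1

### S1.1 The variance inequality

Adding a constant to $Y$ changes neither side of (3), so we may assume $\mathrm E[e^Y]=\mathrm E[e^{-Y}]=:A$. The function $t\mapsto\cosh\sqrt t=\sum_jt^j/(2j)!$ is convex on $[0,\infty)$. Jensen's inequality gives

$$\tfrac12e^{\operatorname{sd}[Y]}\le\cosh\sqrt{\mathrm E[Y^2]}\le \mathrm E[\cosh Y]=A,$$

which is (3).

### S1.2 Unit temperature

Take any flat distribution $Q$, with count probabilities $\pi_k$, and put $b_k=\binom nke^{-n\eta(k/n)}$. This is the probability of the mode $k$ of a $\mathrm{Binomial}(n,k/n)$ variable, so $\frac1{n+1}\le b_k\le1$. For $Y=\log Q(\mathbf X)+n\eta(K/n)$ we have $e^Y=\pi_K/b_K$, and hence

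$$\mathrm E[e^Y]\le n+1,\qquad \mathrm E[e^{-Y}]\le\sum_kb_k\le n+1.$$

By (3) and the triangle inequality for standard deviations,

$$\Big|\operatorname{sd}[\log Q(\mathbf X)]-n\operatorname{sd}[\eta(K/n)]\Big|\le\log(2n+2). \tag{6}$$

**Proof of (a):** Take $Q=P$. Since $\mathrm E[(K/n-R)^2]\le1/(4n)$ and $\eta$ is uniformly continuous, (6) gives

$$\Big|\sqrt{c_n(1)/n}-\operatorname{sd}[\eta(R)]\Big|\le\omega_n, \tag{7}$$

for a sequence $\omega_n\to0$ that does not depend on $F$. This proves (2).

The level sets of $\eta$ are the sets $\{r,1-r\}$, so $\tilde c=0$ exactly when $F$ is concentrated on one of them. In that case $\eta(K/n)$ has the same law as it does for $K\sim\mathrm{Binomial}(n,r)$. It vanishes if $r\in\{0,1\}$. Otherwise its variance is $O(1/n)$, because $|\eta(s)-\eta(r)|\le C|s-r|$ for all $s\in[0,1]$. By (6), $c_n(1)$ is bounded. ∎

Note that (6) also yields (2) for any sequence of flat models in which $K/n$ converges in distribution to $R$.

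### S1.3 All other temperatures

**The partition function:** Fix one of the ranges $\beta\le1$ or $\beta\ge1$. Let $a$ be a point of the support of $F$ nearest to $1/2$ in the first case, and farthest from $1/2$ in the second. The function $g_\beta$ is symmetric about $1/2$, concave in the first range and convex in the second. Thus $a$ maximises $g_\beta$ over the support for every $\beta$ in the chosen range.

The set $B_\varepsilon=\{r:\ r\ge e^{-\varepsilon}a,\ 1-r\ge e^{-\varepsilon}(1-a)\}$ is a neighbourhood of $a$ in $[0,1]$, so it has positive mass. On this set $q_r\ge e^{-n\varepsilon}q_a$. Therefore

$$P\ge e^{-L_n}q_a,\qquad L_n:=\inf_{\varepsilon>0}\{n\varepsilon-\log F(B_\varepsilon)\}=o(n).$$

An average is at most a maximum, so for each $k$ there is a point $r_k$ of the support with $P\le q_{r_k}$ on the patterns with $k$ spikes. These patterns contribute at most $g_\beta(r_k)^n\le g_\beta(a)^n$ to $Z(\beta)$. Together, the two bounds give

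$$e^{-\beta L_n}\,g_\beta(a)^n\le Z(\beta)\le(n+1)\,g_\beta(a)^n. \tag{8}$$

**The specific heat:** Let $0<\delta\le\min(\frac12,|T-1|)$, so that $\beta\pm\delta\beta$ lie in the same range as $\beta$. Apply (3) under $P_T$ to $Y=\delta\beta\log P(\mathbf X)$:

$$\delta\sqrt{n\,c_n(T)}\le\log2+\frac12\log\frac{Z(\beta+\delta\beta)\,Z(\beta-\delta\beta)}{Z(\beta)^2}. \tag{9}$$

The function $\varphi(t)=\log g_t(a)$ is affine on $t>0$ if $a\in\{0,\frac12,1\}$. Otherwise, with $\theta=\frac12\log\frac a{1-a}$, we have $\varphi''(t)=\theta^2/\cosh^2(t\theta)\le t^{-2}$. As $\beta-\delta\beta\ge\beta/2$, it follows that

$$\varphi(\beta+\delta\beta)+\varphi(\beta-\delta\beta)-2\varphi(\beta)\le4\delta^2.$$

Inserting (8) into (9), we obtain

$$\sqrt{\frac{c_n(T)}n}\le2\delta+\frac{\log(2n+2)+L_n/T}{\delta n}, \tag{10}$$

and the term $2\delta$ is absent if $a\in\{0,\frac12,1\}$.

**Proof of (b):** Fix $\gamma>1$. In (10), let $n\to\infty$ and then $\delta\to0$. This shows that $c_n(T)/n\to0$ uniformly over $T\ge1/(2\gamma)$ with $|T-1|\ge\varepsilon$.

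The remaining temperatures have $\beta>2\gamma$. We may assume $a\neq\frac12$, since otherwise $P$ is uniform and $c_n\equiv0$. Then $\lambda:=\min(a,1-a)/\max(a,1-a)<1$. The function $z(t)=Z(t)/(\max P)^t$ is non-increasing and at least $1$, and replacing $Z$ by $z$ leaves (9) unchanged. Take $\delta=\frac12$, and use (8) together with $\max P\ge e^{-L_n}\max(a,1-a)^n$:

$$\sqrt{n\,c_n(T)}\le\log4+\log z(\gamma)\le\log(4n+4)+\gamma L_n+n\lambda^\gamma.$$

Hence $\limsup_n\sup_{|T-1|\ge\varepsilon}\sqrt{c_n(T)/n}\le\lambda^\gamma$, and we let $\gamma\to\infty$.

If $\tilde c>0$, then $c_n(T_n)/n\ge c_n(1)/n\to\tilde c$. This forces $|T_n-1|<\varepsilon$ for all large $n$. ∎

**Proof of (c):** We can take $a=\frac12$ for $T>1$, and the given endpoint for $T<1$. The term $2\delta$ in (10) is then absent, so

$$c_n(T)\le\frac{\big(\log(2n+2)+L_n/T\big)^2}{n\,\min(\frac12,|T-1|)^2}. \tag{11}$$

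For $\varepsilon\le1$, the set $B_\varepsilon$ contains every point of $[0,1]$ within $\varepsilon/4$ of $a$. Thus $L_n\le n\varepsilon-\log m(\varepsilon/4)$. Under the first condition, $\varepsilon=n^{-1/2}$ gives $L_n=O(\sqrt n)$. Under the second, $\varepsilon=1/n$ gives $L_n=O(\log n)$. Both bounds on $c_n(T)$ follow.

Finally, $\tilde c>0$ because the support contains $\frac12$ and an endpoint. So $T_n\to1$, and $c_n(T_n)\ge\tilde cn/2$ for large $n$. Under the second condition, (11) at $T=T_n$ now gives $|T_n-1|=O(\log n/n)$. ∎

## S2 Specific heat without a mass condition: proof of Proposition 2

### S2.1 Specific heat does not tend to infinity at any non-unit temperature

If $F$ is concentrated on $\{0,1\}$, then $nc_n(T)$ is constant, so we exclude this case. All patterns then have positive probability. Fix $T\ne1$, write $g=g_\beta$ and $s=s_n=K/n$, and let $\mathrm E_n$ and $\operatorname{Var}_n$ refer to $P_T$ on $n$ neurons. By (6) with $Q=P_T$, it is enough to prove

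$$\sum_{n\le N}\operatorname{Var}_n[\eta(s)]=O(\log N). \tag{12}$$

**Adding one neuron:** Let $p=p_n=P(X_{n+1}=1\mid X_1,\dots,X_n)$ and $y=p^\beta/g(p)$. Then $y$ is the corresponding conditional probability under $\mathrm E_{n+1}$. Since $P(\mathbf x,1)^\beta+P(\mathbf x,0)^\beta=P(\mathbf x)^\beta g(p)$, every function $V$ of the first $n$ neurons satisfies

$$\mathrm E_{n+1}[V]=\frac{\mathrm E_n[Vg(p)]}{\mathrm E_n[g(p)]}. \tag{13}$$

Both $p$ and $y$ are non-decreasing in $K=X_1+\dots+X_n$. Indeed, the odds of $p$ equal $I_{K+1}/I_K$, where $I_k=\int r^k(1-r)^{n+1-k}dF(r)$, and $I_k^2\le I_{k-1}I_{k+1}$ by Cauchy–Schwarz.

**Comparing $s$ and $y$:** Let $\chi$ be any function on the integers. Exchanging neurons $1$ and $n+1$ in $\mathrm E_{n+1}[X_1(1-X_{n+1})\chi(X_2+\dots+X_n)]$ gives

$$\mathrm E_{n+1}[s(1-y)\chi(K-1)]=\mathrm E_{n+1}[(1-s)y\,\chi(K)].$$

Choose $\chi(K)=\sqrt s-\sqrt y$. Since $y$ is non-decreasing, $\chi(K)-\chi(K-1)\le1/(n\sqrt s)$ for $K\ge1$. Therefore

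$$\mathrm E_{n+1}[(s-y)(\sqrt s-\sqrt y)]=\mathrm E_{n+1}\big[s(1-y)\big(\chi(K)-\chi(K-1)\big)\big]\le\frac1n.$$

Exchanging spikes and silences gives the same bound for $1-s$ and $1-y$.

Now let $v$ be $\eta$ or a Lipschitz function, so that $v'(u)^2\le C(u^{-1/2}+(1-u)^{-1/2})$. By Cauchy–Schwarz, $(v(s)-v(y))^2\le(s-y)\int_y^sv'(u)^2du$, which has expectation $O(1/n)$ under $\mathrm E_{n+1}$. As $g$ lies between $1$ and $2^{1-\beta}$, (13) gives

$$\mathrm E_n[(v(s)-v(y))^2]=O(1/n). \tag{14}$$

**The case $T<1$:** Given the first $n$ neurons, $p_{n+1}$ equals $p^+$ if $X_{n+1}=1$ and $p^-$ otherwise. Here $p^+\ge p^-$, and $pp^++(1-p)p^-=p$ by exchangeability. Under $\mathrm E_{n+1}$, the conditional mean of $p_{n+1}$ is thus $p+(y-p)(p^+-p^-)$.

Both $y-p$ and $g'(p)$ have the sign of $p-\frac12$, and the convex function $g\le1$ lies above its tangent at $p$. Together with (13), this yields

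$$\mathrm E_{n+1}[g(p_{n+1})]\ge\mathrm E_{n+1}[g(p_n)]\ge\mathrm E_n[g(p_n)]+\operatorname{Var}_n[g(p_n)].$$

Summing over $n$ gives $\sum_n\operatorname{Var}_n[g(p)]\le1$.

Moreover, $\eta(y)$ is a Lipschitz function of $g(p)$. Both are symmetric about $p=\frac12$, and the ratio of their $p$-derivatives is continuous on $(0,\frac12)$. It has a finite limit at $\frac12$ because $g''(\frac12)\neq0$, and it is $O(p^{\beta-1}\log(1/p))$ at $0$. By (14), $\operatorname{Var}_n[\eta(s)]\le C\operatorname{Var}_n[g(p)]+C/n$, which proves (12).

**The case $T>1$:** We have $g(p)=G(y)$, where $G(u)=(u^T+(1-u)^T)^{-1/T}$ is Lipschitz with values in $[1,2]$. By (13) and $|s_{n+1}-s_n|\le1/n$,

$$\mathrm E_{n+1}[G(s_{n+1})]-\mathrm E_n[G(s_n)]\ge\frac{\operatorname{Cov}_n[G(s),G(y)]}{\mathrm E_n[G(y)]}-\frac Cn\ge\frac14\operatorname{Var}_n[G(s)]-\frac{C'}n.$$

The last step uses (14) and $2\operatorname{Cov}[U,V]\ge\operatorname{Var}[U]-\mathrm E[(U-V)^2]$. Summing gives $\sum_{n\le N}\operatorname{Var}_n[G(s)]=O(\log N)$.

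On any interval $[\varepsilon,1-\varepsilon]$, $\eta$ is a Lipschitz function of $G$: both are symmetric, $G'>0$ on $(0,\frac12)$, and $G''(\frac12)\ne0$. To control the rest of $[0,1]$, note that $0<a<1$, so $g(a)>1$. By (8),

$$P_T(K=k)\le\frac{\binom nk}{Z(\beta)}\le\exp\big(n\eta(k/n)-n\log g(a)+o(n)\big).$$

Choose $\varepsilon\in(0,\frac12)$ with $\eta(\varepsilon)<\log g(a)$. Then $s\notin[\varepsilon,1-\varepsilon]$ has exponentially small probability. Writing each variance as half the mean squared difference of two independent copies, we get $\operatorname{Var}_n[\eta(s)]\le C\operatorname{Var}_n[G(s)]+C/n$. This proves (12). ∎

### S2.2 A continuous density with unbounded specific heat

**Squaring the model:** We have $q_rq_{r'}=W^nq_U$, where $W=rr'+(1-r)(1-r')$ and $U=rr'/W$. The odds of $U$ are the product of the odds of $r$ and $r'$. Thus $P_{1/2}$ is itself a mixture of independent populations, with firing probability $U$ drawn under the probability measure

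$$d\nu_n\propto W^n\,dF(r)\,dF(r').$$

Since (7) is uniform in the mixing distribution, $\sqrt{c_n(1/2)/n}\ge\operatorname{sd}_{\nu_n}[\eta(U)]-\omega_n$.

**Construction:** Put $\varepsilon_1=\frac12$ and $\varepsilon_{j+1}=\varepsilon_j^2/4$. Let $f_j$ be a continuous probability density on $[0,1]$, supported where the odds lie in $[\varepsilon_j,2\varepsilon_j]$. The density of $F$ will be a mixture of the $f_j$. In particular $r,r',U\le\frac12$ and $\frac12\le W\le1$.

Let $A_j$ be the event that both $r$ and $r'$ have odds at least $\varepsilon_j$. The odds of $U$ are at least $\varepsilon_j^2$ on $A_j$ and at most $\varepsilon_j^2/2$ off $A_j$. The values of $\eta(U)$ on and off $A_j$ are therefore separated by a gap $d_j>0$ that depends only on $j$.

Choose integers $N_j\ge j/d_j^2$ such that $\omega_n\le d_j/10$ for all $n\ge N_j$. Then choose positive weights $w_j$ summing to $1$, decreasing so fast that $f=\sum_jw_jf_j$ converges uniformly and $\sum_{i>j}w_i\le2^{-N_j-2}$. Let $F$ have the continuous density $f$.

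**Unboundedness:** For $n\le N_j$ we have $\nu_n(A_j^c)\le2^{n+1}\sum_{i>j}w_i\le\frac12$. On the other hand, $\nu_n(A_j)\to0$ as $n\to\infty$, since $W$ is bounded away from $1$ on $A_j$ and has essential supremum $1$.

Let $n_j>N_j$ be the first size with $\nu_{n_j}(A_j)<\frac12$. Because $\nu_{n+1}(A_j)\ge\frac12\nu_n(A_j)$, we also have $\nu_{n_j}(A_j)\ge\frac14$. Hence $\operatorname{Var}_{\nu_{n_j}}[\eta(U)]\ge\frac3{16}d_j^2$, and

$$c_{n_j}(1/2)\ge n_jd_j^2\left(\frac{\sqrt3}4-\frac1{10}\right)^2\ge\frac j{10}.\qquad∎$$

## S3 Divergence rates

### S3.1 The beta-binomial model

Let $A$ be a gamma variable with shape $u$ and unit scale, let $b$ be a constant, and put $\ell=\psi_0(u+1)-b$. Differentiate $\mathrm E[A^t]=\Gamma(u+t)/\Gamma(u)$ in $t$, and use $\psi_0(x+1)=\psi_0(x)+1/x$ and $\psi_1(x+1)=\psi_1(x)-1/x^2$. This gives

$$\mathrm E[A(\log A-b)]=u\ell,\qquad\operatorname{Var}[A(\log A-b)]=u(u+1)\psi_1(u+1)+u\ell^2+2u\ell. \tag{15}$$

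Take independent gamma variables $A_1,A_2$ with shapes $\alpha_1,\alpha_2$. Their sum $S$ is a gamma variable with shape $\alpha$, independent of $R=A_1/S\sim\mathrm{Beta}(\alpha_1,\alpha_2)$. With $h=\mathrm E[\eta(R)]$,

$$\sum_{i=1}^2A_i(\log A_i-b)=S(\log S-b-h)-S(\eta(R)-h).$$

Put $\ell_i=\psi_0(\alpha_i+1)-b$, and choose $b$ so that $\alpha_1\ell_1+\alpha_2\ell_2=0$. The left side and the last term then have mean zero. So does the first term on the right, to which (15) therefore applies with $\ell=0$. The two terms on the right are uncorrelated, and equating variances gives

$$\sum_{i=1}^2\big[\alpha_i(\alpha_i+1)\psi_1(\alpha_i+1)+\alpha_i\ell_i^2\big]=\alpha(\alpha+1)\big[\psi_1(\alpha+1)+\tilde c\,\big].$$

Since $\sum_i\alpha_i\ell_i^2=\alpha_1\alpha_2(\ell_1-\ell_2)^2/\alpha$, this is (4).

### S3.2 Weak correlations

The remainder $\eta(\mu)+\eta'(\mu)(r-\mu)-\eta(r)$ is the relative entropy of $\mathrm{Bernoulli}(r)$ with respect to $\mathrm{Bernoulli}(\mu)$. By $\log x\le x-1$, it lies between $0$ and $(r-\mu)^2/(\mu(1-\mu))$. Hence

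$$\Big|\sqrt{\tilde c}-|\eta'(\mu)|\operatorname{sd}[R]\Big|\le\frac{\sqrt{\mathrm E[(R-\mu)^4]}}{\mu(1-\mu)}.$$

Substituting $\operatorname{Var}[R]=\rho\mu(1-\mu)$ and $\eta'(\mu)=\log\frac{1-\mu}\mu$ gives (5).
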